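# On the resolution limit of the debiased Lasso

Claude

*Autonomous unpublished manuscript*

**MSC 2020 subject classifications:** Primary 62J07; secondary 62C20, 62F25.

**Keywords and phrases:** asymptotic efficiency, confidence interval, debiasing, node-wise Lasso, square-root Lasso, unlabelled data.

**Abstract.** We study one coefficient in a linear regression with $n$ responses, $p$ Gaussian covariates and coefficient vector in an $\ell_1$-ball. If the covariance matrix $\Sigma$ is known, the best debiasing direction lies on the path of the noiseless node-wise Lasso. We ask how much of this path can be used when $\Sigma$ is seen only through $N\ge n$ rows of the design, where $p/N\to\infty$. The answer is the part on which the square-root Lasso penalty is at least $\sqrt{2\log(p/N)/N}$. Restricting the known-$\Sigma$ formula to this part gives the length of the shortest equal-tailed confidence interval, including the constant. The result holds locally around every well-conditioned $\Sigma$, needs no sparsity of $\Sigma^{-1}$, and covers all procedures. It follows that either not knowing $\Sigma$ costs nothing, or the node-wise tuning parameter zero is efficient. We also obtain the asymptotic variance of the debiased Lasso for every node-wise tuning parameter.

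## 1 Introduction

Let the rows of $X\in\mathbb R^{N\times p}$ be independent copies of a row vector $\mathbf x=(\mathbf x_1,\mathbf x_{-1})\sim\mathcal N(0,\Sigma)$. Responses are observed for the first $n\le N$ rows, which form the matrix $X^{(n)}$:
$$Y=X^{(n)}\beta^0+\epsilon .$$
The noise $\epsilon$ is standard Gaussian and independent of $X$. The target is $\beta_1^0$. Ordinary regression is the case $N=n$.

Write $\Theta:=\Sigma^{-1}$. Van de Geer (2019) discovered that a debiased Lasso can have asymptotic variance below $\Theta_{1,1}$ when the column $\Theta_1$ is not sparse. For known $\Sigma$ she obtains efficiency results in the model
$$\mathcal B:=\{b\in\mathbb R^p:\ \|b\|_1\le\sqrt s\},\qquad s=o(n/\log p).\tag{1}$$
For unknown $\Sigma$ she sets this model aside as too large. Her results in both cases concern matrices $\Sigma$ that admit an "eligible pair".

We ask exactly how much of the known-$\Sigma$ theory survives when all information on $\Sigma$ comes from the $N$ rows of $X$. The answer involves one function and one number:
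$$A(q):=\min_{c\in\mathbb R^{p-1}}\Big\{\sqrt{\mathbb E(\mathbf x_1-\mathbf x_{-1}c)^2}+q\|c\|_1\Big\},\qquad \omega:=\sqrt{\frac{2\log(p/N)}{N}}.\tag{2}$$
Fix $0<\alpha<1/2$, put $z_\alpha:=\Phi^{-1}(1-\alpha)$, and define
$$\rho(q_0):=\min_{q\ge q_0}\frac{z_\alpha/\sqrt n+\sqrt s\,q}{A(q)}.\tag{3}$$
For known $\Sigma$, the shortest equal-tailed interval of level $1-2\alpha$ has half-length $\rho(0)$. Our main result, Theorem 4.1, says that for unknown $\Sigma$ it has half-length $\rho(\omega)$. We call $\omega$ the resolution limit.

### 1.1 The node-wise Lasso and the debiased Lasso

For $\lambda>0$, let $\hat\gamma_\lambda$ minimize $\|X_1-X_{-1}c\|_2^2/N+2\lambda\|c\|_1$, and let $r_\lambda:=X_1-X_{-1}\hat\gamma_\lambda$. Define the score, its variance factor and its bias factor by
$$Z_\lambda:=\frac{r_\lambda}{X_1^Tr_\lambda/N},\qquad \hat V_\lambda:=\frac{\|Z_\lambda\|_2^2}{N},\qquad \hat B_\lambda:=\frac{\|X_{-1}^TZ_\lambda\|_\infty}{N}.$$
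When $p>N$, the residual $r_\lambda$ is piecewise linear in $\lambda$ and tends to zero as $\lambda\downarrow0$. Hence $Z_\lambda$ is constant for small $\lambda$, and we call this constant $Z_0$. By linear programming duality, $Z_0$ minimizes $\|X_{-1}^TZ\|_\infty$ subject to $X_1^TZ=N$.

For $N=n$ and an initial estimator $\hat\beta$, the debiased Lasso is
$$\hat b_1:=\hat\beta_1+Z_\lambda^T(Y-X\hat\beta)/n;\tag{4}$$
see Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014).

With $\lambda\asymp\sqrt{\log p/n}$, its asymptotic variance is known when $\Theta_1$ is sparse in the $\ell_0$- or $\ell_1$-sense (Bellec and Zhang, 2022) and when there is an eligible pair (van de Geer, 2019). The latter paper leaves open whether an asymptotically linear estimator exists when $\Theta_1$ has no sparse approximation. Shinkyu and Sueishi (2022) show that the variance stays bounded for $\lambda\asymp1/\sqrt n$ and $p=\mathcal O(n)$, without identifying its limit.

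Small values of $\lambda$ also arise in work on interpolation. Wang, Donhauser and Yang (2022) prove that minimum $\ell_1$-norm interpolation is consistent for isotropic design and a sparse signal, and the constant in $\omega$ appears in their analysis; see also Kur and Pathak (2026). Bartlett, Montanari and Rakhlin (2021) review the general idea that interpolation induces its own regularization. Here we need the normalized residual, for correlated design and an arbitrary signal.

### 1.2 The efficient radius

**Definition 1.1.** Let $\mathcal P$ be a class of pairs $(\beta^0,\Sigma)$. An interval $[\underline b,\overline b]$ is *valid* if
$$\limsup_{n}\sup_{\mathcal P}\mathbb P(\beta_1^0<\underline b)\le\alpha,\qquad \limsup_{n}\sup_{\mathcal P}\mathbb P(\beta_1^0>\overline b)\le\alpha .$$
It has *radius* $r_n$ if $\sup_{\mathcal P}\mathbb P(\overline b-\underline b>2r_n)\to0$. The sequence $\rho_n$ is the *efficient radius* if some valid interval has radius $(1+o(1))\rho_n$, and every radius $r_n$ of a valid interval satisfies $\liminf r_n/\rho_n\ge1$.

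For fixed design, optimal inference over convex sets such as (1) is well understood (Donoho, 1994; Armstrong and Kolesár, 2018). Armstrong, Kolesár and Kwon (2020) show that the optimal linear procedures come from the node-wise Lasso, and they derive rates of convergence. A fixed-design lower bound does not settle our question. It lets the least favourable $\beta^0$ depend on $X$, and so it does not distinguish known from unknown $\Sigma$.

For unknown $\Sigma$ and sparse $\beta^0$, lower bounds on rates are given by Ren et al. (2015), Cai and Guo (2017), Javanmard and Montanari (2018) and Xie and Huang (2026). We take from this literature the idea of perturbing $\Sigma$ and $\beta^0$ on a common random set of coordinates. To reach the exact constant, we allow the perturbation of $\Sigma$ to be detectable and require only that its support cannot be located. This is measured by the overlap of two posterior draws, as in work on sparse recovery (Reeves, Xu and Zadik, 2019).

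### 1.3 Notations and definitions

All quantities may depend on $n$ unless they are called fixed. The extreme eigenvalues of $\Sigma$ are $\Lambda_{\min}^2$ and $\Lambda_{\max}^2$. We always assume
$$1/\Lambda_{\min}^2=\mathcal O(1),\qquad \max_j|\Sigma_{j,j}-1|\to0,\qquad L:=\log(p/N)\to\infty .$$
Where stated, we also assume
$$\log\Lambda_{\max}^2=o(L).\tag{E}$$
For $a,b\in\mathbb R^N$ we write $\langle a,b\rangle_N:=a^Tb/N$, with norm $\|\cdot\|_N$. The corresponding averages over the first $n$ entries are $\langle a,b\rangle_n$ and $\|\cdot\|_n$. For matrices, $\|\cdot\|$ is the operator norm. The number of non-zero entries of $b$ is $\|b\|_0$.

### 1.4 Organization of the rest of the paper

Section 2 treats known $\Sigma$. Section 3 describes the noisy node-wise Lasso for all tuning parameters. Section 4 contains the main theorem and Section 5 concludes. The proofs are in Section 6, and the probability inequalities they use are in Section 7.

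## 2 The case $\Sigma$ known

Put $\tau(c):=\sqrt{\mathbb E(\mathbf x_1-\mathbf x_{-1}c)^2}$. The minimizer $\gamma_q$ in (2) is the noiseless version of the square-root Lasso of Belloni, Chernozhukov and Wang (2011). In particular, $\gamma_0$ is the coefficient vector of the regression of $\mathbf x_1$ on $\mathbf x_{-1}$. Let
$$\tau_q:=\tau(\gamma_q),\qquad w_q:=\frac1{\tau_q}\begin{pmatrix}1\\-\gamma_q\end{pmatrix},\qquad \mathbf u_q:=\mathbf xw_q,\qquad \Theta_1^q:=\frac{w_q}{A(q)} .$$

**Lemma 2.1.**

(a) *The vector $\gamma_q$ is unique and continuous in $q\ge0$. The function $A$ is concave, with $A'(q)=\|\gamma_q\|_1$ and $A(0)^{-2}=\Theta_{1,1}$. Also $\Lambda_{\min}\le\tau_q\le A(q)\le\Sigma_{1,1}^{1/2}$.*

(b) *We have $(\Sigma w_q)_1=A(q)$ and $\|(\Sigma w_q)_{-1}\|_\infty\le q$.*

(c) *If $q\le q'$, then $\tau_q\le\tau_{q'}$ and $\mathbb E(\mathbf u_q-\mathbf u_{q'})^2\le2\big(A(q')-A(q)\big)/\Lambda_{\min}$.*

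Thus the direction $\Theta_1^q$ has variance $1/A(q)^2\le\Theta_{1,1}$ and bias factor at most $q/A(q)$. This explains the form of (3).

**Remark 2.1.** A pair $(\gamma^\sharp,\lambda^\sharp)$ is eligible in van de Geer's sense if $\|\Sigma_{-1,-1}(\gamma^\sharp-\gamma_0)\|_\infty\le\lambda^\sharp$ and $\lambda^\sharp\|\gamma^\sharp\|_1\to0$. Her variance is $\Theta^\sharp_{1,1}=\tau(\gamma^\sharp)^{-2}+o(1)$. For $q\ge\lambda^\sharp/\tau(\gamma^\sharp)$, taking covariances with the normalized residual of $\gamma^\sharp$ gives $|A(q)-\tau(\gamma^\sharp)|\le q\|\gamma^\sharp\|_1$. So $1/A(q)^2=\Theta_{1,1}^\sharp+o(1)$ as long as $q\|\gamma^\sharp\|_1\to0$.

**Lemma 2.2.** *Let $q$ attain the minimum $\rho:=\rho(q_0)$ in (3), and put $R:=\sqrt s-\rho\|\gamma_q\|_1$. Then*
$$R\ge0,\qquad \rho\,\tau_q=z_\alpha/\sqrt n+q_0R .$$

The next result is our benchmark. It combines Donoho's two-point argument with the sample splitting used by van de Geer.

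**Proposition 2.1.** *Suppose $ns\to\infty$ and $s=o(n/\log p)$. The efficient radius over $\mathcal B\times\{\Sigma\}$ is $\rho(0)$.*

## 3 The noisy Lasso for all tuning parameters

By Lemma 2.1, the map $q\mapsto q\tau_q$ is an increasing bijection of $[0,\infty)$. It converts a square-root Lasso penalty into a Lasso penalty. Given $\lambda\ge0$, let $\tilde q$ solve $\tilde q\tau_{\tilde q}=\lambda$, and put
$$q(\lambda):=\max(\tilde q,\omega).$$

**Theorem 3.1.** *Assume* (E). *Uniformly in $\lambda\ge0$, with $q=q(\lambda)$,*
$$\|Z_\lambda-X\Theta_1^{q}\|_N=o_{\mathbb P}(1),\qquad \hat V_\lambda=\frac1{A(q)^2}+o_{\mathbb P}(1),\qquad \hat B_\lambda\le(1+o_{\mathbb P}(1))\frac q{A(q)} .$$
*For $\lambda\le\omega\tau_\omega$ the last relation is an equality. Without* (E), *the three relations hold uniformly in $\lambda\ge\underline\lambda$ whenever $\underline\lambda/\omega\to\infty$.*

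The uniformity is inside the probability, so $\lambda$ may depend on the data. As $\lambda$ decreases, the noisy score follows the noiseless one until $q=\omega$ and then stops moving.

**Corollary 3.1.** *Let $N=n$, let $\lambda\ge0$ be non-random, and put $q=q(\lambda)$. Assume either* (E) *or $\lambda/\omega\to\infty$. Suppose $\sqrt n\,q\,\|\hat\beta-\beta^0\|_1=o_{\mathbb P}(1)$ uniformly over some model for $\beta^0$. Then, uniformly over that model, the estimator (4) satisfies*
$$\hat b_1-\beta_1^0=(\Theta_1^{q})^TX^T\epsilon/n+o_{\mathbb P}(1/\sqrt n),\qquad \sqrt n\,A(q)(\hat b_1-\beta_1^0)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

**Remark 3.1.** Suppose $\|\beta^0\|_0\le s_0=o(\sqrt n/\log p)$. The Lasso then has $\ell_1$-error $\mathcal O_{\mathbb P}(s_0\sqrt{\log p/n})$. Choose $\lambda$ with $\lambda/\omega\to\infty$ and $\lambda s_0\sqrt{\log p}\to0$. The corollary gives an asymptotically linear estimator with no condition on $\Theta_1$ or $\Lambda_{\max}$. For this sparsity range, that answers the question in Subsection 1.1 of van de Geer (2019). Under (E), one can simply take $\lambda=0$.

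**Example 3.1.** Fix $0<\vartheta<\pi/2$. Let $\Sigma_{1,1}=1$ and $\Sigma_{-1,-1}=I$. Let $\gamma_0$ have $k$ entries equal to $\sin\vartheta/\sqrt k$ and the others zero. Then $\Theta_{1,1}=1/\cos^2\vartheta$. A one-dimensional minimization gives
$$A(q)=\cos\big(\vartheta-\arcsin(q\sqrt k)\big)\quad\text{for }q\sqrt k\le\sin\vartheta,$$
and $A(q)=1$ for larger $q$. So the variance factor at $\lambda=0$ decreases continuously from $\Theta_{1,1}$ to $1$ as $2k\log(p/N)/N$ increases from $0$ to $\sin^2\vartheta$. For larger $k$ it is $1$ for every tuning parameter.

## 4 The case $\Sigma$ unknown

We first construct the interval. Set aside $n_0=o(n)$ complete observations, where $n_0\to\infty$ and $s\log p=o(n_0)$. Let $\hat\beta$ be the least squares estimator over $\mathcal B$ computed from them. Their removal changes $n$, $N$, $\omega$ and $\rho(\omega)$ by factors $1+o(1)$, so we keep the same notation for the remaining data. Define
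$$T_\lambda:=\langle Z_\lambda,X\hat\beta\rangle_N+\langle Z_\lambda,Y-X^{(n)}\hat\beta\rangle_n,\qquad \hat\rho_\lambda:=z_\alpha\sqrt{\hat V_\lambda/n}+\sqrt s\,\hat B_\lambda .$$
Choose $\hat\lambda$, as a function of $X^TX$, to minimize $\hat\rho_\lambda$ up to a factor $1+1/n$. The interval is
$$[\,T_{\hat\lambda}-\hat\rho_{\hat\lambda},\ T_{\hat\lambda}+\hat\rho_{\hat\lambda}\,].\tag{5}$$
The statistic $T_\lambda$ has the form of the difference estimator of survey sampling. When $N=n$, the initial estimator cancels and (5) is an equal-tailed version of the interval of Armstrong, Kolesár and Kwon (2020).

To obtain a bound specific to $\Sigma$, we use the shrinking neighbourhood
$$\mathcal S(\Sigma,\eta):=\{\Sigma':\ (1-\eta)\Sigma\preceq\Sigma'\preceq(1+\eta)\Sigma\},\qquad\eta\to0 .$$
Its members need not have exactly unit diagonal. Put
$$\kappa:=\sqrt{ns}\,\omega=\sqrt{2ns\log(p/N)/N}.$$

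**Theorem 4.1.** *Let $\Sigma$ have unit diagonal and satisfy* (E). *Suppose $ns\to\infty$, $s=o(n/\log p)$ and $\eta\to0$. Suppose also that $M:=(L+\kappa^2)/\eta^2$ satisfies*
$$\log M=o(L),\qquad M=o(\sqrt n).\tag{6}$$
*Then the efficient radius over $\mathcal B\times\mathcal S(\Sigma,\eta)$ is*
$$\rho(\omega)=\min_{q\ge\sqrt{2\log(p/N)/N}}\ \frac{z_\alpha/\sqrt n+\sqrt s\,q}{A(q)} .$$
*It is attained by the interval (5), which uses neither $\Sigma$ nor $\eta$.*

**Remark 4.1.** Condition (6) is used only for the lower bound. If $L=o(\sqrt n)$, $\kappa=\mathcal O(1)$ and $\eta\to0$ slowly enough, it holds automatically. It also allows $\kappa\to\infty$. For instance, let $N^{1+c}\le p\le n^C$ with fixed $c,C>0$, and take $\eta=1/\log n$. Then (6) holds whenever $\kappa\le n^{o(1)}$.

**Corollary 4.1.** *Assume the conditions of Theorem 4.1.*

(a) *If $z_\alpha\|\gamma_\omega\|_1\ge\sqrt{ns}\,\tau_\omega$, then $\rho(\omega)=\rho(0)$. Nothing is lost by not knowing $\Sigma$.*

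(b) *Otherwise*
$$\rho(\omega)=\frac{z_\alpha+\kappa}{\sqrt n\,A(\omega)},$$
*and the interval $T_0\pm\hat\rho_0$, with node-wise tuning parameter zero, is efficient.*

(c) *In all cases $\rho(\omega)/\rho(0)\le1+\kappa/z_\alpha$. If $\omega\|\gamma_0\|_1\to0$, the two sides are asymptotically equivalent.*

By (c), the relative cost of not knowing $\Sigma$ is largest when $\Theta_1$ is sparse. In that case
$$\rho(\omega)\sim\sqrt{\Theta_{1,1}}\,\bigg(\frac{z_\alpha}{\sqrt n}+\sqrt{\frac{2s\log(p/N)}N}\bigg).$$
Then $N$ rows are as good as knowing $\Sigma$ precisely when $ns\log(p/N)=o(N)$.

**Example 4.1.** In Example 3.1, let $\omega\sqrt k=\sin\varphi$ with $0<\varphi<\vartheta$. Then $\|\gamma_\omega\|_1/\tau_\omega=\sqrt k\sin(\vartheta-\varphi)/\cos\vartheta$. So case (a) occurs whenever
$$\kappa\le z_\alpha\sin\varphi\,\sin(\vartheta-\varphi)/\cos\vartheta .$$
Here a non-sparse $\Theta_1$ removes the cost entirely, even though $\kappa$ need not tend to zero.

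## 5 Conclusion

In the $\ell_1$-model, replacing knowledge of $\Sigma$ by $N$ rows of the design has a single first-order effect: the directions $\Theta_1^q$ with $q<\omega$ are lost. Theorem 3.1 shows this for the node-wise Lasso, and Theorem 4.1 shows that no other method gives a shorter equal-tailed interval.

The results are first-order and rely on Gaussian design. We make no claim about the exact constant when $N$ is comparable to $p$, or when $\kappa$ or $\Lambda_{\max}$ grows like a power of $p/N$.

## 6 Proofs

Statements that are uniform over a class are proved along an arbitrary sequence of its members.

### 6.1 Proofs for Section 2

**Proof of Lemma 2.1.** We have
$$\tau(c)^2=\Theta_{1,1}^{-1}+\|\Sigma_{-1,-1}^{1/2}(c-\gamma_0)\|_2^2 .$$
So $\tau$ is strictly convex and coercive, which gives uniqueness and continuity of $\gamma_q$. The function $A$ is a minimum of affine functions, and the envelope theorem gives its derivative. The bounds in (a) follow from $\tau(c)\ge\Lambda_{\min}$ and the choice $c=0$.

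The KKT conditions read $\mathbb E\,\mathbf x_{-1}^T\mathbf u_q\in q\,\partial\|\gamma_q\|_1$. Since $\mathbf x_1=\tau_q\mathbf u_q+\mathbf x_{-1}\gamma_q$, they give $\mathbb E\,\mathbf x_1\mathbf u_q=\tau_q+q\|\gamma_q\|_1$. This proves (b).

Let $q\le q'$. By concavity, $\|\gamma_{q'}\|_1\le\|\gamma_q\|_1$. Together with $\tau_q+q\|\gamma_q\|_1\le\tau_{q'}+q\|\gamma_{q'}\|_1$, this gives $\tau_q\le\tau_{q'}$. Finally, by (b),
$$A(q)=\mathbb E(\tau_{q'}\mathbf u_{q'}+\mathbf x_{-1}\gamma_{q'})\mathbf u_q\le\tau_{q'}\mathbb E\,\mathbf u_{q'}\mathbf u_q+q'\|\gamma_{q'}\|_1=A(q')-\frac{\tau_{q'}}2\mathbb E(\mathbf u_q-\mathbf u_{q'})^2 .\qquad\square$$

**Proof of Lemma 2.2.** The function $x\mapsto z_\alpha/\sqrt n+\sqrt s\,x-\rho A(x)$ is non-negative on $[q_0,\infty)$ and vanishes at $q$. Its derivative there is $R$. Hence $R\ge0$ and $(q-q_0)R=0$. Therefore
$$\rho\tau_q=\rho A(q)-\rho q\|\gamma_q\|_1=z_\alpha/\sqrt n+qR=z_\alpha/\sqrt n+q_0R.\qquad\square$$

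Both lower bounds use the following reduction.

**Lemma 6.1.** *Fix $0<d<z_\alpha$. Let $Q_+$ and $Q_-$ be laws of the data with the same marginal for $X$. Assume that under them $U=Xw$ is standard Gaussian for some non-random $w$, and $Y=\pm d\,U^{(n)}/\sqrt n+\epsilon$. Let $P_\pm$ be mixtures giving weight $1-o(1)$ to members of $\mathcal P$ with $\beta_1^0=\pm t$. If $\|P_\pm-Q_\pm\|_{\rm TV}\to0$, then every radius $r_n$ of a valid interval satisfies $r_n\ge t$ eventually.*

**Proof.** Suppose $r_n<t$ along a subsequence. Decide in favour of $P_+$ when $\underline b>-t$. Under $P_-$ this has probability at most $\alpha+o(1)$. Under $P_+$, the opposite decision forces either $\overline b<t$ or $\overline b-\underline b>2r_n$, so it also has probability at most $\alpha+o(1)$.

By the Neyman–Pearson lemma, applied given $X$, the sum of the two errors for $Q_\pm$ is at least $2\,\mathbb E\,\Phi(-d\|U\|_n)$. This tends to $2\Phi(-d)>2\alpha$, a contradiction. $\square$

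**Proof of Proposition 2.1.** Let $q$ attain $\rho:=\rho(0)$.

*Lower bound.* Fix $0<\delta<1$ and put $\beta^\pm:=\pm(1-\delta)\rho\tau_qw_q$. Since $ns\to\infty$, we have $\rho=o(\sqrt s)$. By Lemma 2.2, $\|\beta^\pm\|_1\le\rho+(1-\delta)\sqrt s\le\sqrt s$ eventually, and $\mathbf x\beta^\pm=\pm(1-\delta)z_\alpha\mathbf u_q/\sqrt n$. Lemma 6.1 applies with $P_\pm=Q_\pm$ and $t=(1-\delta)\rho$.

*Upper bound.* Let $\hat\beta$ be the initial estimator of Section 4. Write $(X^\circ,\epsilon^\circ)$ for the design and noise it uses, and put $\Delta:=\beta^0-\hat\beta$. Then $\|\Delta\|_1\le2\sqrt s$ and
$$\|X^\circ\Delta\|_2^2/n_0\le2\|X^{\circ T}\epsilon^\circ\|_\infty\|\Delta\|_1/n_0=\mathcal O_{\mathbb P}\big(\sqrt{s\log p/n_0}\big).$$
By Raskutti, Wainwright and Yu (2010, Theorem 1), with probability tending to one, every $b$ satisfies
$$\|X^\circ b\|_2/\sqrt{n_0}\ge\tfrac14\|\Sigma^{1/2}b\|_2-9\max_j\Sigma_{j,j}^{1/2}\sqrt{\log p/n_0}\,\|b\|_1 .$$
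Hence
$$\|\Sigma^{1/2}\Delta\|_2=o_{\mathbb P}(1).\tag{7}$$
With $Z:=X\Theta_1^q$, let $T:=(\Theta_1^q)^T\Sigma\hat\beta+\langle Z,Y-X^{(n)}\hat\beta\rangle_n$. By Lemma 2.1(b),
$$T-\beta_1^0=(\Sigma\Theta_1^q)_{-1}^T\beta^0_{-1}+\langle Z,\epsilon\rangle_n+\big[\langle Z,X\Delta\rangle_n-(\Theta_1^q)^T\Sigma\Delta\big].$$
The first term is at most $\sqrt s\,q/A(q)$ in absolute value. The second, multiplied by $\sqrt nA(q)$, is asymptotically standard normal. Given $\hat\beta$, the third is centred with variance $\mathcal O(\|\Sigma^{1/2}\Delta\|_2^2/n)$. So the interval $T\pm\rho$ is valid. $\square$

### 6.2 Proofs for Section 3

**Proof of Theorem 3.1.** It suffices to treat $\lambda>0$. Fix a small $\delta>0$ and work on the events of Lemmas 7.1, 7.2 and 7.4. The rest of the argument is deterministic.

Write $q=q(\lambda)$, $\tau=\tau_q$, $A=A(q)$ and
$$U:=Xw_q,\qquad\sigma:=\lambda/q,\qquad y:=r_\lambda/\sigma,\qquad a:=\langle X_1,y\rangle_N .$$
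Then $Z_\lambda=y/a$. Also $\sigma\le\tau$, with equality if $q>\omega$. The KKT conditions are
$$X_{-1}^Ty/N\in q\,\partial\|\hat\gamma_\lambda\|_1.\tag{8}$$

We bound $a$ in two ways. From $X_1=\tau U+X_{-1}\gamma_q$ and (8),
$$a\le\tau\langle U,y\rangle_N+q\|\gamma_q\|_1=A+\tau\big(\langle U,y\rangle_N-1\big).\tag{9}$$
From $X_1=\sigma y+X_{-1}\hat\gamma_\lambda$, (8) and Lemma 7.2,
$$a=\sigma\big(\|y\|_N^2-\|y\|_N\big)+\big(\|r_\lambda\|_N+q\|\hat\gamma_\lambda\|_1\big)\ge\frac\sigma2\big(\|y\|_N^2-1\big)+A-\delta.\tag{10}$$
Combining (9) and (10) gives
$$\tau\|y-U\|_N^2\le(\tau-\sigma)\big(\|y\|_N^2-1\big)+\tau\big(\|U\|_N^2-1\big)+2\delta .$$

If $q>\omega$, the first term on the right vanishes. If $q=\omega$, then (8) and Lemma 7.4 give $\|y\|_N\le1/(1-\delta)$. The second term is $\mathcal O(\delta)$ by Lemma 7.1. Hence $\|y-U\|_N=\mathcal O(\sqrt\delta)$, with a constant not depending on $\lambda$ or $\delta$.

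Now (9) and (10) give $a=A+\mathcal O(\sqrt\delta)$, and (8) gives $\hat B_\lambda\le q/a$. This proves the three relations. The reverse inequality for $\hat B_\lambda$ when $q=\omega$ is Lemma 7.4 applied to $Z_\lambda$.

If $\lambda\ge\underline\lambda$ and $\underline\lambda/\omega\to\infty$, then $q\ge q(\underline\lambda)$ and $q(\underline\lambda)/\omega\to\infty$. In that case Lemma 7.4 is not needed, and Lemma 7.2 holds without (E). $\square$

**Proof of Corollary 3.1.** We have
$$\hat b_1-\beta_1^0=Z_\lambda^T\epsilon/n-Z_\lambda^TX_{-1}(\hat\beta-\beta^0)_{-1}/n .$$
The last term is at most $\hat B_\lambda\|\hat\beta-\beta^0\|_1=o_{\mathbb P}(1/\sqrt n)$ in absolute value. Given $X$, the variable $(Z_\lambda-X\Theta_1^q)^T\epsilon/\sqrt n$ is centred normal with variance $o_{\mathbb P}(1)$. Finally, $A(q)(\Theta_1^q)^TX^T\epsilon$ is the inner product of two independent standard Gaussian $n$-vectors. $\square$

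### 6.3 Proofs for Section 4

**Proof of Theorem 4.1: the upper bound.** Let the true covariance be $\Sigma'\in\mathcal S(\Sigma,\eta)$. It satisfies the standing assumptions and (E). Its function $\tau(\cdot)$ differs from that of $\Sigma$ by a factor $1+\mathcal O(\eta)$, uniformly in $c$. The same therefore holds for $A$ and for $\rho(\omega)$.

Apply Theorem 3.1 to $\Sigma'$ at $\lambda=q\tau_q$, where $q\ge\omega$ attains the minimum in (3) for $\Sigma'$. This gives $\hat\rho_{\hat\lambda}\le(1+o_{\mathbb P}(1))\rho(\omega)$.

For validity, write $Z=Z_{\hat\lambda}$ and $\Delta=\beta^0-\hat\beta$. Then
$$T_{\hat\lambda}-\beta_1^0=\langle Z,X_{-1}\beta^0_{-1}\rangle_N+\langle Z,\epsilon\rangle_n+\big[\langle Z,X\Delta\rangle_n-\langle Z,X\Delta\rangle_N\big].\tag{11}$$
The first term is at most $\sqrt s\,\hat B_{\hat\lambda}$ in absolute value. The second equals $\|Z\|_nW/\sqrt n$, with $W$ standard normal.

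Given $X^TX$ and $\hat\beta$, the law of $X$ is invariant under left multiplication by orthogonal matrices. Let $b$ be a function of $(X^TX,\hat\beta)$ with $Xb\ne0$. Then $\|X^{(n)}b\|_2^2/\|Xb\|_2^2$ has the ${\rm Beta}(n/2,(N-n)/2)$ law, or equals one if $N=n$. Its mean is $n/N$ and its variance is at most $2n/N^2$. Thus
$$\|Xb\|_n^2=\|Xb\|_N^2\big(1+\mathcal O_{\mathbb P}(n^{-1/2})\big).$$

Both $Z$ and $X\Delta$ are of the form $Xb$. Apply the last display to the sum and the difference of their normalized versions. It follows that the bracket in (11) is $\mathcal O_{\mathbb P}(n^{-1/2})\|Z\|_N\|X\Delta\|_N$. By (7) and independence, $\|X\Delta\|_N=o_{\mathbb P}(1)$.

The last two terms of (11) therefore sum to $\sqrt{\hat V_{\hat\lambda}/n}\,\big(W+o_{\mathbb P}(1)\big)$. So each tail error is at most $\alpha+o(1)$. This argument applies to any tuning parameter that is a function of $X^TX$. $\square$

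**Proof of Theorem 4.1: the lower bound.** Fix $0<\delta<1/4$. Let $q$ attain $\rho:=\rho(\omega)$, and drop the subscript $q$ from $\gamma,\tau,w,\mathbf u$. Let $R$ be as in Lemma 2.2, with $q_0=\omega$. Put
$$t:=(1-4\delta)\rho,\qquad d:=(1-4\delta)z_\alpha,\qquad k:=\frac{\eta^2}{20\,\omega^2},\qquad K:=\frac{ns}k,\qquad\theta:=M^{-2}.$$
Then $K\le20M$ and $n/(40M)\le k\le N$. By (6),
$$\omega\to0,\quad k\to\infty,\quad K^2/n\to0,\quad K/k\to0,\quad K\theta\to0,\quad K\le e^{o(L)}.\tag{12}$$

*Step 1: coordinates.* Let $v:=\Sigma w$, so that $\|v\|_2^2\le\Lambda_{\max}^2$. Lemma 7.3 gives a set $J\subset\{2,\dots,p\}$ of size $m=Ne^{L-o(L)}$ with $\|v_J\|_2^2\le\theta/2$, such that
$$\Gamma:=\Sigma_{J,J}-v_Jv_J^T\quad\text{satisfies}\quad\|\Gamma-I\|\le\theta .$$
Define $\mathbf f$ as a linear function of $\mathbf x$ by
$$\mathbf x_J=\mathbf u\,v_J^T+\mathbf f\,\Gamma^{1/2}.\tag{13}$$
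Under $\Sigma$, the vector $(\mathbf u,\mathbf f)$ is standard Gaussian. Complete it to a standard Gaussian vector $(\mathbf u,\mathbf f,\mathbf e)$ that is an invertible linear function of $\mathbf x$. This linear map is kept fixed below. The corresponding data matrices are $(U,F,E)$.

*Step 2: the covariance matrices.* Let $g\in\mathbb R^J$ have independent entries, equal to $\pm1$ with probability $k/(2m)$ each and to $0$ otherwise. Given $g$, let $\Sigma_g$ be the covariance of $\mathbf x$ when
$$\mathbf f=(1-\delta)\,\omega\,\mathbf u\,g^T+\tilde{\mathbf f},\qquad(\mathbf u,\tilde{\mathbf f},\mathbf e)\ \text{standard Gaussian}.\tag{14}$$
Define
$$\mathcal G:=\big\{g:\ \big|\|g\|_0-k\big|\le\delta k,\ \ |v_J^Tg|\le\delta\omega k\big\}.$$
We have ${\rm var}\|g\|_0\le k$ and ${\rm var}(v_J^Tg)/(\omega k)^2\le20/(m\eta^2)\to0$. So $\mathbb P(g\in\mathcal G)\to1$.

For $g\in\mathcal G$, the transformation (14) differs from the identity by a matrix of norm at most $\omega\sqrt{2k}\le\eta/3$. Hence $\Sigma_g\in\mathcal S(\Sigma,\eta)$.

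*Step 3: the regression coefficients.* For $g\in\mathcal G$ and large $n$,
$$D_g:=v_J^Tg+(1-\delta)\,\omega\,g^T\Gamma^{1/2}g\ \ge\ (1-3\delta)\,\omega\|g\|_0 .$$
Extend $g$ by zeros and put
$$c_g:=(1-4\delta)\,\omega R/D_g,\qquad\beta_g:=t\tau w-c_g\,g,\qquad h_g:=c_g\Gamma^{1/2}g .$$
The first entry of $\beta_g$ is $t$. Also $c_g\|g\|_0\le(1-\delta)R$, and so
$$\|\beta_g\|_1\le\rho+(1-\delta)\big(\rho\|\gamma\|_1+R\big)=\rho+(1-\delta)\sqrt s .$$
Since $\rho\le(z_\alpha/\sqrt n+\sqrt s\,\omega)/\Lambda_{\min}=o(\sqrt s)$, we get $\pm\beta_g\in\mathcal B$ eventually.

By (13), (14) and Lemma 2.2,
$$\mathbf x\beta_g=(t\tau-c_gD_g)\,\mathbf u-\tilde{\mathbf f}h_g=\frac d{\sqrt n}\,\mathbf u-\tilde{\mathbf f}h_g .\tag{15}$$
We also record the bounds
$$0\le c_g\le2\sqrt s/k,\qquad\|h_g\|_2^2\le4K/n.\tag{16}$$

For $g\notin\mathcal G$ put $h_g:=0$. Let $P_\pm$ be the mixture over $g$ of the laws with design (14) and
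$$Y=\pm\big(d\,U^{(n)}/\sqrt n-\tilde F^{(n)}h_g\big)+\epsilon .$$
By (15), $P_\pm$ gives weight $1-o(1)$ to members of $\mathcal B\times\mathcal S(\Sigma,\eta)$ with $\beta_1^0=\pm t$. Let $Q_\pm$ be the same mixture with the term $\tilde F^{(n)}h_g$ deleted. The design has the same law under all four distributions. By Lemma 6.1, it remains to show that $\|P_\pm-Q_\pm\|_{\rm TV}\to0$.

*Step 4: reduction to an overlap.* The matrix $E$ is independent of everything else and can be ignored. Condition on $U$. We may assume $|\,\|U\|_N-1|\le N^{-1/4}$, and the bounds below are uniform over such $U$.

Rotate the first $n$ observations so that $U_2=\dots=U_n=0$. Deleting the term $\tilde F_1h_g$ from $Y_1$ changes $P_\pm$ by at most $\max_g\|h_g\|_2=o(1)$ in total variation. We make this deletion.

Let $\mathcal F$ be generated by $Y_1$ and the rows $1,n+1,\dots,N$ of $F$. These variables now have the same law under $P_\pm$ and $Q_\pm$. The posterior of $g$ given $\mathcal F$ depends only on
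$$\xi:=F^TU/\|U\|_2=\mu g+W,\qquad\mu:=(1-\delta)\,\omega\|U\|_2,$$
where $W$ is standard Gaussian in $\mathbb R^J$ and independent of $g$. This posterior is a product measure.

For $2\le i\le n$, the row $F_i=\tilde F_i$ is standard Gaussian and independent of $(g,\mathcal F)$. The response is $Y_i=\mp F_ih_g+\epsilon_i$ under $P_\pm$, and $Y_i=\epsilon_i$ under $Q_\pm$.

Let $g,g'$ be conditionally independent draws from the posterior. Integrating first over $Y_i$ and then over $F_i$, we find that the conditional $\chi^2$-divergence satisfies
$$1+\chi^2=\mathbb E\Big[(1-h_g^Th_{g'})^2-\|h_g\|_2^2\|h_{g'}\|_2^2\Big]^{-(n-1)/2}.$$
By (16), the integrand equals $\exp\{(n-1)h_g^Th_{g'}+\mathcal O(K^2/n)\}$.

Let $H$ be the number of $j$ with $g_jg_j'\ne0$. For $g,g'\in\mathcal G$ we have $g^T\Gamma g'\le H+2\theta k$. So (12) and (16) give
$$1+\chi^2\le e^{o(1)}\,\mathbb E\exp(4KH/k).\tag{17}$$

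*Step 5: the overlap is negligible.* The pair $(g,g')$ has the same law as the true vector together with one posterior draw. The pairs $(g_j,g_j')$ are independent over $j$.

If the true $g_j$ is non-zero, then $|\xi_j|\le\mu+|W_j|$. The posterior probability of a non-zero value is then at most
$$\frac{2k}m\,e^{\mu|\xi_j|-\mu^2/2}\le\frac{2k}m\,e^{\mu^2/2+\mu|W_j|}.$$
Here $k/m\le e^{-L+o(L)}$, and $\mu^2/2\le(1-\delta)L$ eventually. On the event $|W_j|\le\delta\sqrt{2L}/4$, the bound is therefore at most $e^{-\delta L/2+o(L)}$. The complementary event has probability at most $e^{-\delta^2L/16}$. Hence, for large $n$,
$$\mathbb P(g_jg_j'\ne0)\le\frac{2k}m\,e^{-\delta^2L/16}.$$
By independence and (12),
$$\mathbb E\exp(4KH/k)\le\exp\Big\{2k\,e^{-\delta^2L/16}\big(e^{4K/k}-1\big)\Big\}\le\exp\big\{16K\,e^{-\delta^2L/16}\big\}\to1 .$$
By (17), $\chi^2\to0$, and so $\|P_\pm-Q_\pm\|_{\rm TV}\to0$. Lemma 6.1 gives $r_n\ge(1-4\delta)\rho$ eventually. Since $\delta$ was arbitrary, the proof is complete. $\square$

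**Proof of Corollary 4.1.** The derivative of the objective in (3) has the sign of
$$\sqrt{ns}\,\tau_q-z_\alpha\|\gamma_q\|_1,$$
which is non-decreasing in $q$. In case (a), the objective is non-increasing on $[0,\omega]$. In case (b), it is increasing on $[\omega,\infty)$. Theorem 3.1 then gives $\hat\rho_0=(1+o_{\mathbb P}(1))\rho(\omega)$, and validity was shown in the proof of the upper bound.

For (c), let $q$ attain $\rho(0)$. We may assume $q<\omega$. Then $\rho(0)\ge z_\alpha/(\sqrt nA(\omega))$, while $\rho(\omega)\le(z_\alpha+\kappa)/(\sqrt nA(\omega))$. This proves the inequality.

Now let $\omega\|\gamma_0\|_1\to0$, so that $A(\omega)=A(0)+o(1)$. Along subsequences with $\kappa\to0$, both sides tend to one. Along subsequences with $\kappa$ bounded away from zero, the derivative is eventually positive on all of $[0,\infty)$. Both minima are then at their left endpoints, which gives the equivalence. $\square$

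## 7 Probability inequalities

Throughout this section, $0<\delta<1/2$ is fixed.

**Lemma 7.1.** *With probability tending to one, $\big|\|Xw_q\|_N-1\big|\le\delta$ for all $q\ge0$.*

**Proof.** By Lemma 2.1(c), the set $\mathcal T:=\{\Sigma^{1/2}w_q:q\ge0\}$ of unit vectors can be covered by $\mathcal O(x^{-2})$ balls of radius $x\le1$. By Dudley's inequality, $\mathbb E\sup_{b\in\mathcal T}|\zeta^Tb|=\mathcal O(1)$ for a standard Gaussian vector $\zeta$.

For a standard Gaussian $N\times p$ matrix $G$, the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) bounds $\mathbb E\sup_{b\in\mathcal T}\big|\|Gb\|_2-\sqrt N\big|$ by a universal multiple of this quantity. Markov's inequality finishes the proof. $\square$

**Lemma 7.2.** *Assume* (E). *With probability tending to one, for all $q\ge\omega$,*
$$\hat A(q):=\min_c\big\{\|X_1-X_{-1}c\|_N+q\|c\|_1\big\}\ge A(q)-\delta .$$
*Without* (E), *this holds for all $q\ge\underline q$ whenever $\underline q/\omega\to\infty$.*

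**Proof.** We use Gordon's comparison inequality in the following form (Thrampoulidis, Oymak and Hassibi, 2015, Theorem 3). Let $\zeta\sim\mathcal N(0,I_N)$ and $\xi\sim\mathcal N(0,\Sigma)$ be independent, and let $\psi$ be continuous. With both minima taken over $\|\Sigma^{1/2}b\|_2=1$,
$$\mathbb P\Big(\min_b\{\|Xb\|_2+\psi(b)\}<x\Big)\le2\,\mathbb P\Big(\|\zeta\|_2+\min_b\{\xi^Tb+\psi(b)\}\le x\Big).$$

First take one non-random $q\ge\omega$. Put $v:=\Sigma w_q$ and $\psi(b):=\sum_jt_j|b_j|$, where
$$t_1:=0,\qquad t_j:=\sqrt N\big((1+2\delta)q-|v_j|\big)\quad(j\ge2).$$
The minimum on the right is at least $-D/\Lambda_{\min}$, where $D^2:=\sum_j(|\xi_j|-t_j)_+^2$.

We claim that $\mathbb ED^2=o(N)$. Use $\mathbb E(|\xi_j|-t_j)_+^2\le\Sigma_{j,j}\exp\{-t_j^2/(2\Sigma_{j,j})\}$, and split the indices $j\ge2$ into two groups.

- If $|v_j|\le\delta q$, then $t_j\ge(1+\delta)\sqrt{2L}$. These indices contribute at most $2pe^{-(1+\delta)L}=o(N)$.
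- Since $\|v\|_2^2\le\Lambda_{\max}^2$, there are at most $N\Lambda_{\max}^2/(2\delta^2L)$ other indices. They have $t_j\ge2\delta\sqrt{2L}$, so each contributes at most $2e^{-2\delta^2L}$. By (E), the total is $o(N)$.

If $q/\omega\to\infty$, then eventually $t_j\ge(1+\delta)\sqrt{2L}$ for all $j\ge2$, and (E) is not needed.

By Gordon's inequality and homogeneity, with probability tending to one, every $c$ satisfies
$$\|X_1-X_{-1}c\|_N+(1+2\delta)q\|c\|_1\ge(1-\delta)\tau(c)+\sum_{j\ge2}|v_jc_j| .$$
Also $\tau(c)\ge\mathbb E(\mathbf x_1-\mathbf x_{-1}c)\mathbf u_q=A(q)-\sum_{j\ge2}v_jc_j$. Hence $(1+2\delta)\hat A(q)\ge(1-\delta)A(q)$.

Finally, $A$ is continuous, non-decreasing and bounded. So there is a grid of $\mathcal O(1/\delta)$ points in the stated range such that every $q$ in that range has a grid point $q'\le q$ with $A(q)\le A(q')+\delta$. Apply the bound on this grid, use $\hat A(q)\ge\hat A(q')$, and rescale $\delta$. $\square$

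**Lemma 7.3.** *Let $\Sigma$ have unit diagonal and satisfy* (E). *Let $\|v\|_2^2\le\Lambda_{\max}^2$, and let $0<\theta<1$ satisfy $\log(1/\theta)=o(L)$. Then there is a set $J\subset\{2,\dots,p\}$ with*
$$|J|=pe^{-o(L)},\qquad\|\Sigma_{J,J}-I\|\le\theta/2,\qquad\|v_J\|_2^2\le\theta/2 .$$

**Proof.** We use the paving theorem of Marcus, Spielman and Srivastava (2015, Theorem 6.1). For $0<x<1$, the index set of any symmetric matrix $T$ with zero diagonal can be split into at most $Cx^{-4}$ blocks whose principal submatrices have norm at most $x\|T\|$. Here $C$ is universal.

Apply this to $T=\Sigma_{-1,-1}-I$ with $x=\theta/(2\Lambda_{\max}^2)$, and let $J_0$ be the largest block. Let $J$ consist of the $\lfloor x|J_0|\rfloor$ indices in $J_0$ with the smallest $v_j^2$. $\square$

The last lemma bounds the inradius of a Gaussian polytope. For independent columns and up to a constant, such a bound goes back to Gluskin (1989).

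**Lemma 7.4.** *Assume* (E). *With probability tending to one,*
$$\|X_{-1}^Ty\|_\infty/N\ge(1-\delta)\,\omega\,\|y\|_N\qquad\text{for all }y\in\mathbb R^N .$$

**Proof.** After rescaling the columns by factors $1+o(1)$, we may assume that $\Sigma$ has unit diagonal. Take $J$ from Lemma 7.3 with $v=0$ and $\theta=\delta$. In distribution, $X_J=\sqrt{1-\delta}\,G+X'$, where $G$ is standard Gaussian and independent of $X'$.

Fix $y$ with $\|y\|_2=1$. Given $X'$, the entries of $X_J^Ty$ are independent and normal with variance $1-\delta$. Each exceeds $x:=(1-\delta)\sqrt{2L}$ in absolute value with probability at least $e^{-(1-\delta+o(1))L}$.

Put $\nu:=Ne^{\delta L/2}$. The expected number of exceedances is eventually at least $2\nu$. By Chernoff's bound there are at least $\nu$ of them, except with probability at most $e^{-\nu/4}$.

The unit sphere has an $e^{-L}$-net with at most $(3e^L)^N=e^{o(\nu)}$ points. So with probability tending to one, every net point has at least $\nu$ exceedances, and also $\|X_J\|\le5\sqrt p$. If $y'$ is a net point and $\|y-y'\|_2\le e^{-L}$, then
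$$\|X_J^T(y-y')\|_2^2\le25Ne^{-L}<\nu .$$
Hence at least one of the large entries changes by less than one. This gives $\|X_J^Ty\|_\infty\ge x-1$ for every unit vector $y$. Rescaling $\delta$ completes the proof. $\square$

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Armstrong, T. B., Kolesár, M. and Kwon, S. (2020, revised 2026). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Bartlett, P. L., Montanari, A. and Rakhlin, A. (2021). Deep learning: a statistical viewpoint. *Acta Numerica* 30.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli* 28.

Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root Lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

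Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Kur, G. and Pathak, R. (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *Proc. COLT*.

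Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Shinkyu, A. and Sueishi, N. (2022). Small tuning parameter selection for the debiased Lasso. arXiv:2208.08679.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT*.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.* 13, 2970–3008. arXiv:1708.07986.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *Proc. AISTATS*. arXiv:2111.05987.

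Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.
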